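\documentclass[a4paper,12pt,oneside]{article}
\usepackage{amssymb,amsmath,amsthm,geometry,enumitem,float}
\usepackage[section]{algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Sol}{{\rm Sol}(C,f)}

\begin{document}

\title{\bfseries A short convergence proof of the golden ratio algorithm for equilibrium problems in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In this paper, we give a short proof of Vinh's weak convergence theorem for the golden ratio algorithm applied to pseudomonotone equilibrium problems. Each subproblem yields an affine minorant of the bifunction. With the origin placed at a solution, one computation shows that the slopes of these minorants tend to zero and their constant terms are summable. Weak convergence then follows from linear inequalities, with no need to show that the distances to the solutions converge. The proof uses fewer hypotheses than the original one and covers its whole range of step sizes.
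\end{abstract}

\section{Introduction}

The equilibrium problem (shortly, EP) of Muu and Oettli \cite{oettli} and Blum and Oettli \cite{blum} is a common framework for minimization, variational inequalities and Nash games. The extragradient method \cite{flam,quoc} solves it at the price of two strongly convex programs per iteration. In 2018, Vinh \cite{vinh} showed that one program is enough. He carried the golden ratio algorithm of Malitsky \cite{malitsky} over from variational inequalities to the EP, and his main theorem \cite[Theorem 3.1]{vinh} asserts its weak convergence for pseudomonotone bifunctions of Lipschitz type.

The method has since been developed in several directions. Hieu \cite{hieu} obtained a linear rate under strong pseudomonotonicity. Hieu, Strodiot and Muu \cite{hsm} and Yin, Liu and Yang \cite{yin} studied variants with other step size rules. For variational inequalities, averaging parameters beyond the golden ratio are treated in \cite{abm,chang,soe}. The most economical argument that we know for the EP is the one in \cite[Theorem 3.1 and Remark 3.6]{hsm}. It is written for adaptive step sizes and already dispenses with two of Vinh's hypotheses.

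The convergence proofs in \cite{hsm,malitsky,soe,vinh} follow one plan. The optimality conditions, which are affine in the test point $z$, are converted by several norm identities into an inequality between squared distances to $z$. The distance from the iterates to each solution is then shown to converge. Finally, Opial's argument \cite{opial} subtracts two squared distances and returns to an affine expression. This round trip suggests a question.

\vskip 0.2cm
{\bf Question.} {\it Can weak convergence be read directly from the affine optimality conditions?}
\vskip 0.2cm

We show that it can. The only quadratic estimate we need concerns the constant terms of these conditions, so it contains no test point. It rests on the cancellation discovered by Malitsky \cite{malitsky}, which here amounts to completing squares with $2=\varphi+\varphi^{-2}$. Once the constant terms are known to be summable, the optimality conditions themselves show that weak cluster points are solutions and that there is only one of them.

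Section 2 fixes the notation. Section 3 contains the entire proof of the main theorem and a comparison with earlier proofs. Sections 4 and 5 are supplements, on strong convergence and on variational inequalities.

\section{Preliminaries}

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $f:H\times H\to\mathbb{R}\cup\{+\infty\}$ is finite on $C\times C$. The EP asks for a point of the set
\begin{equation}\label{ep}
\Sol:=\{p\in C: f(p,z)\geq 0\ \ \forall z\in C\}.
\end{equation}

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. A weak cluster point of a sequence is the weak limit of a subsequence. We use two textbook facts. The first is that every bounded sequence in $H$ has a weak cluster point. The second is the basic property of proximal points.

\begin{lemma}\label{prox}\textup{(\cite[Propositions 12.15 and 12.26]{bc})}
Let $g:C\to\mathbb{R}$ be convex and lower semicontinuous, and let $x\in H$. Then $g+\frac12\|\cdot-x\|^2$ has a unique minimizer $\bar y$ on $C$, and
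$$g(z)\geq g(\bar y)+\langle x-\bar y,z-\bar y\rangle\ \ \forall z\in C.$$
\end{lemma}

\section{Golden ratio algorithm for equilibrium problems}

\subsection{The algorithm}

Vinh's theorem assumes eight conditions (A1)--(A8). We keep his labels and use only these five:
\begin{enumerate}[leftmargin=2.2\parindent]
\item[(A2)] $f$ is pseudomonotone: for $x,y\in C$, $f(x,y)\geq0$ implies $f(y,x)\leq0$;
\item[(A3)] if $\{z^k\}\subset C$, $z^k\rightharpoonup p$ and $\limsup_{k\to\infty}f(z^k,z)\geq0$ for every $z\in C$, then $p\in\Sol$;
\item[(A4)] for each $x\in C$, the function $f(x,\cdot)$ is convex and lower semicontinuous on $C$;
\item[(A5)] there are $c_1,c_2>0$ such that, for all $x,y,z\in C$,
$$f(x,z)-f(x,y)-f(y,z)\leq c_1\|x-y\|^2+c_2\|y-z\|^2;$$
\item[(A8)] $\Sol\neq\emptyset$.
\end{enumerate}
We omit the normalization (A1), the constraint qualification (A6), the continuity condition (A7), and the subdifferentiability that \cite{vinh} includes in (A4).

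\begin{algorithm}[H]
\caption{(Golden ratio algorithm \cite{malitsky,vinh})}\label{alg}
{\bf Initialization:} Put $\varphi=\frac{1+\sqrt5}{2}$. Take $x^0,y^1\in C$ and
\begin{equation}\label{step}
0<\lambda\leq\frac{\varphi}{2(c_1+c_2)}.
\end{equation}
{\bf Iterative Step:} For $k=1,2,\dots$, set
\begin{align}
&x^k=\frac{(\varphi-1)y^k+x^{k-1}}{\varphi},\label{xk}\\
&y^{k+1}={\rm argmin}\Big\{\lambda f(y^k,y)+\frac12\|y-x^k\|^2:y\in C\Big\}.\label{yk}
\end{align}
\end{algorithm}

\begin{remark}\upshape
The range (\ref{step}) contains the range $0<\lambda\leq\min\{\frac{\varphi}{4c_1},\frac{\varphi}{4c_2}\}$ of \cite{vinh}, endpoint included. In \cite{vinh} the iteration stops if $y^{k+1}=y^k=x^k$. Our sequences are constant from such an index on, so Theorem \ref{main} covers this case and shows that the point reached is a solution.
\end{remark}

\subsection{Convergence analysis}

Since $\varphi^2=\varphi+1$, we have $2=\varphi+\varphi^{-2}$, and (\ref{xk}) can be written as
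\begin{equation}\label{rel}
y^k-x^{k-1}=\varphi(y^k-x^k)=\varphi^2(x^k-x^{k-1}).
\end{equation}
Lemma \ref{prox}, applied to (\ref{yk}), says that for a suitable number $\varepsilon_k$ the affine function
$$\ell_k(z):=\langle x^k-y^{k+1},z\rangle-\varepsilon_k$$
satisfies
\begin{equation}\label{minor}
\ell_k(z)\leq\lambda f(y^k,z)\ \ \forall z\in C,\quad\text{with equality at }z=y^{k+1}.
\end{equation}
The following lemma is our only estimate.

\begin{lemma}\label{key}
Assume (A2), (A4), (A5) and $0\in\Sol$. Then $\{x^k\}$ is bounded, $y^k-x^k\to0$, and the numbers $\varepsilon_k$ are nonnegative and summable.
\end{lemma}

\begin{proof}
By (\ref{minor}) and (A2), $-\varepsilon_k=\ell_k(0)\leq\lambda f(y^k,0)\leq0$.

Let $d_k=\|y^{k+1}-y^k\|^2$. For $k\geq2$, condition (A5) at the points $y^{k-1},y^k,y^{k+1}$ and (\ref{minor}) give
\begin{equation}\label{three}
\ell_{k-1}(y^{k+1})-\ell_{k-1}(y^k)-\ell_k(y^{k+1})\leq\lambda(c_1d_{k-1}+c_2d_k).
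\end{equation}
Put $u=y^k-x^k$ and $v=y^{k+1}-x^k$. By (\ref{rel}), the slopes of $\ell_{k-1}$ and $\ell_k$ are $-\varphi u$ and $-v$. Hence twice the left-hand side of (\ref{three}) is
\begin{align*}
&2\varepsilon_k+2\varphi\langle u,u-v\rangle+2\|v\|^2+2\langle v,x^k\rangle\\
&\qquad=2\varepsilon_k+\varphi\|u\|^2+\varphi\|v-u\|^2+\varphi^2\big(\|x^k+\varphi^{-2}v\|^2-\|x^k\|^2\big),
\end{align*}
where we split $2\|v\|^2=\varphi\|v\|^2+\varphi^{-2}\|v\|^2$ to complete the two squares. Here $\|v-u\|^2=d_k$, and $x^k+\varphi^{-2}v=x^{k+1}$ by (\ref{rel}). Now sum over $k=2,\dots,n$. Since $2\lambda(c_1+c_2)\leq\varphi$, the terms in $d_2,\dots,d_n$ on the left absorb those on the right, and we are left with
\begin{equation}\label{sum}
\sum_{k=2}^n\big(2\varepsilon_k+\varphi\|y^k-x^k\|^2\big)+\varphi^2\|x^{n+1}\|^2\leq\varphi^2\|x^2\|^2+2\lambda c_1d_1.
\end{equation}
The right-hand side does not depend on $n$, which proves the lemma.
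\end{proof}

We can now prove Vinh's theorem.

\begin{theorem}\label{main}
Assume (A2)--(A5) and (A8). Then the sequences $\{x^k\}$ and $\{y^k\}$ of Algorithm \ref{alg} converge weakly to the same point of $\Sol$.
\end{theorem}

\begin{proof}
The hypotheses and the algorithm are invariant under translations of $H$, so we may suppose that $0\in\Sol$ and apply Lemma \ref{key}.

\vskip 0.1cm\noindent
{\bf Step 1:} {\it Weak cluster points of $\{x^k\}$ are solutions.} By the lemma and (\ref{rel}), the slope and the constant term of $\ell_k$ tend to zero. Thus (\ref{minor}) gives $\liminf_{k\to\infty}f(y^k,z)\geq0$ for every $z\in C$. If $x^{k_l}\rightharpoonup p$, then also $y^{k_l}\rightharpoonup p$, and (A3) gives $p\in\Sol$.

\vskip 0.1cm\noindent
{\bf Step 2:} {\it There is only one weak cluster point.} For $p\in\Sol$, (\ref{minor}) and (A2) give $\ell_k(p)\leq0$, which by (\ref{rel}) reads
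$$\varphi^2\langle x^k-x^{k+1},p\rangle\leq\varepsilon_k.$$
So the bounded sequence $\varphi^2\langle x^k,p\rangle+\sum_{j<k}\varepsilon_j$ is nondecreasing, and therefore $\langle x^k,p\rangle$ converges. If $p$ and $q$ are weak cluster points, this applies to both of them. Taking limits along the two subsequences yields $\langle p-q,p\rangle=0=\langle p-q,q\rangle$, that is, $p=q$.

A bounded sequence with a single weak cluster point converges weakly to it. Since $y^k-x^k\to0$, the sequence $\{y^k\}$ has the same weak limit.
\end{proof}

\begin{remark}\upshape
The proof relates to those of \cite{hsm,malitsky,vinh} as follows.
\begin{enumerate}
\item[(1)] Those proofs derive an energy inequality for a variable point $z$. They polarize two inner products, which introduces $\|y^{k+1}-z\|^2$, and then eliminate this term by the identity for the norm of an affine combination. In Lemma \ref{key} neither $z$ nor this term appears.
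\item[(2)] They go on to prove that $y^{k+1}-y^k\to0$ and that $\|x^k-z\|$ converges for every solution $z$, and then apply Opial's argument to these distances. Step 2 replaces all three stages by one monotone sequence of real numbers.
\item[(3)] To identify the cluster points, \cite{vinh} needs the extra hypothesis (A7) to control $f(y^k,y^{k+1})$, while \cite{hsm} passes to the limit in the energy inequality. Here that value is part of $\varepsilon_k$, and Step 1 is immediate.
\item[(4)] Two ingredients are borrowed. Testing the previous subproblem at $y^{k+1}$, as in (\ref{three}), is Malitsky's idea, adapted to (A5) by Vinh, and the terms that telescope in Lemma \ref{key} are those of Malitsky's energy at $z=0$. Deducing $p=q$ from the convergence of inner products is the classical last step in the proof of Opial's lemma; see also \cite[Proposition 5.2]{bm}.
\end{enumerate}
\end{remark}

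\begin{remark}\label{larger}\upshape
Because we use only a summed estimate (as is done for another averaging parameter in \cite{abm}), Theorem \ref{main} also holds whenever
$$0<\mu:=4\lambda\max\{c_1,c_2\}<3/\varphi,$$
whereas \cite{vinh} requires $\mu\leq\varphi$. Indeed, we may take $c_1=c_2$ and $\varphi<\mu<3/\varphi$. As $\mu/2<\varphi$, the term in $d_n$ is still absorbed, so (\ref{sum}) holds with $(\mu-\varphi)\sum_{k=2}^{n-1}d_k$ added on the right. By (\ref{rel}), $y^{k+1}-y^k=\varphi(y^{k+1}-x^{k+1})-(y^k-x^k)$, and Minkowski's inequality gives
$$\sum_{k=2}^{n-1}d_k\leq(\varphi+1)^2\sum_{k=2}^n\|y^k-x^k\|^2=\varphi^4\sum_{k=2}^n\|y^k-x^k\|^2.$$
Since $3/\varphi-\varphi=\varphi^{-3}$, we have $(\mu-\varphi)\varphi^4<\varphi$. Moving the added term to the left therefore leaves a positive coefficient on $\|y^k-x^k\|^2$, and the conclusions of Lemma \ref{key} persist.
\end{remark}

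\section{Strong convergence of the golden ratio algorithm}

Vinh also considers vanishing step sizes, under the condition
\begin{enumerate}[leftmargin=2.2\parindent]
\item[(A9)] there is $\gamma>0$ such that, for $x,y\in C$, $f(x,y)\geq0$ implies $f(y,x)\leq-\gamma\|x-y\|^2$.
\end{enumerate}
The next result is \cite[Theorem 4.1]{vinh}. The proof given there reuses the constant-step estimate, although the two subproblems involved now have different step sizes. With the origin at a solution, one subproblem suffices.

\begin{theorem}
Assume (A4), (A5), (A8) and (A9). In (\ref{yk}), replace $\lambda$ by numbers $\lambda_k>0$ with $\lambda_k\to0$ and $\sum_k\lambda_k=+\infty$. Then the EP has exactly one solution, and $\{x^k\}$ converges strongly to it.
\end{theorem}

\begin{proof}
Move an arbitrary solution to the origin. It suffices to show that $x^k\to0$. Put $t=\min\{1,\gamma/(2c_2)\}$, $v^k=y^{k+1}-x^k$, $d_k=\|y^{k+1}-y^k\|^2$ and $z=(1-t)y^{k+1}\in C$. Condition (A9) forces $f(x,x)\leq0$ on $C$, so convexity and (A9) give $f(y^{k+1},z)\leq-t\gamma\|y^{k+1}\|^2$. By Lemma \ref{prox} and (A5) at the points $y^k,y^{k+1},z$,
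$$t\langle v^k,y^{k+1}\rangle\leq\lambda_k\big[f(y^k,z)-f(y^k,y^{k+1})\big]\leq\lambda_k\Big[c_1d_k-\frac{t\gamma}{2}\|y^{k+1}\|^2\Big].$$
Multiplying by $2/t$ and splitting $2\|v^k\|^2$ as before, we get
$$\varphi^2\big(\|x^{k+1}\|^2-\|x^k\|^2\big)+\varphi\|v^k\|^2+\gamma\lambda_k\|y^{k+1}\|^2\leq\frac{2c_1\lambda_k}{t}\,d_k.$$
By (\ref{rel}), $d_k=\|v^k-v^{k-1}/\varphi\|^2$. So for large $k$ the right-hand side is at most $\frac12(\|v^k\|^2+\|v^{k-1}\|^2)$, and $\sigma_k:=\varphi^2\|x^k\|^2+\frac12\|v^{k-1}\|^2$ satisfies
$$\sigma_{k+1}+(\varphi-1)\|v^k\|^2+\gamma\lambda_k\|y^{k+1}\|^2\leq\sigma_k.$$
Hence $v^k\to0$ and, as $\sum_k\lambda_k=+\infty$, $\liminf_k\|y^{k+1}\|=0$. Since $x^k=y^{k+1}-v^k$, the eventually nonincreasing sequence $\{\sigma_k\}$ has limit $0$. Thus $x^k\to0$.
\end{proof}

\section{Application to variational inequalities}

Let $A:C\to H$ and $f(x,y)=\langle Ax,y-x\rangle$ for $x,y\in C$. Then (\ref{ep}) is the solution set of the variational inequality for $A$, and (\ref{yk}) becomes Malitsky's step $y^{k+1}=P_C(x^k-\lambda Ay^k)$, where $P_C$ is the metric projection. We recover \cite[Corollary 5.1]{vinh}, with the bound $\lambda L\leq\varphi/2\approx0.809$ relaxed to $\lambda L<3/(2\varphi)\approx0.927$.

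\begin{corollary}
Let $A$ be $L$-Lipschitz with $L>0$, and let $f$ satisfy (A2) and (A8). Suppose that $x\mapsto\langle Ax,z-x\rangle$ is weakly upper semicontinuous on $C$ for each $z\in C$. If $0<\lambda L<3/(2\varphi)$, then $\{x^k\}$ and $\{y^k\}$ converge weakly to one and the same solution of the variational inequality.
\end{corollary}

\begin{proof}
Condition (A4) is clear, and (A3) follows from the semicontinuity because $C$ is weakly closed. Since $f(x,z)-f(x,y)-f(y,z)=\langle Ax-Ay,z-y\rangle$, condition (A5) holds with $c_1=c_2=L/2$. Apply Theorem \ref{main} and Remark \ref{larger}.
\end{proof}

\section{Conclusions}

The weak convergence of the golden ratio algorithm for equilibrium problems follows from a single estimate on the affine minorants that the algorithm produces. Apart from that estimate, the proof needs only the proximal inequality, weak compactness and the convergence of bounded monotone sequences. We do not claim that the step size bound of Remark \ref{larger} is optimal.

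\end{document}
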